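# The Critical Step Fraction of the Primal-Dual Affine Scaling Method Is $\sqrt{5/k}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

At iteration $k$, the primal-dual affine scaling method moves a fraction $\alpha_k$ of the way to the boundary, with no centering. We determine how fast these fractions must decrease. If $\sum\alpha_k=\infty$ and $\limsup\sqrt k\,\alpha_k<\sqrt5$, the iterates converge to an optimum pair on every linear program with primal and dual interior points, from every interior starting point. No nondegeneracy is needed. For each $\kappa>\sqrt5$ there is a linear program on which every sequence fixed in advance, with $\alpha_k\ge\kappa/\sqrt k$ for large $k$, leads from some interior point to a positive limiting duality gap. The same program defeats every rule that computes $\alpha_k$ continuously from the iterates and keeps it above a constant larger than $1/2$.

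**Key words:** Linear programming, primal-dual affine scaling, step size, centering.

**Abbreviated title:** The critical step fraction

## 1 Introduction

Let $A$ be an $m\times n$ matrix. We study the pair of linear programs

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}$$

under two assumptions.

**Assumption 1** *There are feasible solutions with $x>0$ and $s>0$.*

**Assumption 2** *The rows of $A$ are linearly independent.*

The primal-dual affine scaling method is a damped Newton method for the optimality conditions. Monteiro, Adler and Resende [8] proved it polynomial with very short steps. Mizuno and Nagasawa [7] and Tunçel [13] allowed longer steps controlled by a potential function. Adler and Monteiro [1] studied the continuous trajectories.

Saigal [10] considered a fixed fraction of the step to the boundary. He proved that the iterates converge and that, for fractions below $(\sqrt5-1)/2$, a non-optimum limit has no strictly complementary pair. He asked whether such a limit can occur, in order to decide whether centering is needed.

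Failure is known for related methods. Muramatsu and Vanderbei [9] gave an example in semidefinite programming. The primal method converges for fractions up to $2/3$ [12] and can fail for $0.999$ [6]. Bruin et al. [2] studied chaotic behavior for a different primal-dual direction.

We determine here how short the steps must be for centering to be unnecessary.

1. The method converges to optimality whenever $\sum\alpha_k=\infty$ and $\limsup\sqrt k\,\alpha_k<\sqrt5$ (Theorem 7). The fractions may depend on the iterates in any way.
2. For each $\kappa>\sqrt5$, one linear program defeats all sequences fixed in advance with $\alpha_k\ge\kappa/\sqrt k$ for large $k$ (Theorem 10). The starting point depends on the sequence.
3. That program also defeats every continuous adaptive rule with $\alpha_k\ge\underline\alpha>1/2$ (Theorem 11).

In particular, let $\alpha_k=\kappa k^{-p}$ for large $k$. Convergence to optimality is guaranteed if $1/2<p\le1$, or if $p=1/2$ and $\kappa<\sqrt5$. It is not guaranteed if $0\le p<1/2$, or if $p=1/2$ and $\kappa>\sqrt5$. Saigal's question is the case $p=0$.

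The constant has a simple informal explanation. With $\alpha_k=\kappa/\sqrt k$, a pair $(x_j,s_j)$ that blocks every step can shrink like $k^{-\kappa^2/2}$. To do so it must reverse direction about $\sqrt k$ times in $k$ iterations. The gap stays positive if each reversal reduces it by an amount $H$ somewhat below $k^{-1/2}$. Such reversals can be sustained only at amplitudes up to about $H^5$. This gives $\kappa^2/2=5/2$.

Our starting point is Saigal's description of a non-optimum limit. The expansions we use are in the spirit of Butcher's elementary differentials [3]. Keeping an output near zero by the choice of the step lengths is the idea of zero dynamics from control theory [5].

Section 2 states the method, and Section 3 expands one step. Section 4 describes the sequences near a non-optimum limit. Sections 5 and 6 treat the two sides of the threshold. Concluding remarks follow, and an appendix constructs the data of the example.

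## 2 The Method with Variable Step Fractions

Products of vectors are componentwise. We write $f\lesssim g$ for $f\le Cg$ with a constant $C$, and $f\asymp g$ when also $g\lesssim f$.

**Step 0** Choose an interior feasible point $(x^0,y^0,s^0)$ and set $k=0$.

**Step 1** Solve $A\Delta x=0$, $\ A^T\Delta y+\Delta s=0$, $\ s^k\Delta x+x^k\Delta s=-x^ks^k$.

**Step 2** Choose $\alpha_k\in(0,1)$. Put $\phi_k=\max_j\max\{-\Delta x_j/x_j^k,\,-\Delta s_j/s_j^k\}$ and $t_k=\alpha_k/\phi_k$.

**Step 3** Add $t_k(\Delta x,\Delta y,\Delta s)$ to the current point, increase $k$, and return to Step 1.

We use one known estimate ([10, Lemma 2, Theorems 4 and 7]; see also [11]). There is $\rho=\rho(A,b,c)$ such that, at every interior point,

$$\|\Delta x\|\le-\rho\,c^T\Delta x,\qquad \|\Delta y\|\le\rho\,b^T\Delta y.\tag{1}$$

The next lemma adapts the basic results of [10] to variable fractions.

**Lemma 1**

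1. *We have $t_k\le\alpha_k$, and step $k$ multiplies the gap $x^Ts$ by $1-t_k$.*
2. *Each $x_j$ and $s_j$ changes by at most $\alpha_k$ times its value. Each $x_js_j$ is multiplied by a number in $[(1-t_k)(1-\alpha_k^2),\,1]$.*
3. *The directions are bounded, and the iterates converge to some $(x^*,y^*,s^*)$. This is an optimum pair if and only if $\sum t_k=\infty$.*
4. *If $\sum t_k<\infty$, then $x_j^*>0$ if and only if $s_j^*>0$.*

**Proof:** The ratios $\Delta x_j/x_j$ and $\Delta s_j/s_j$ sum to $-1$, and $\Delta x^T\Delta s=0$. This gives the gap formula. For some $j$ the product of the ratios is nonpositive, so $\phi_k\ge1$.

The factors multiplying $x_j$ and $s_j$ are at least $1-\alpha_k$ and sum to $2-t_k$. This gives Part 2.

By (1), $\|\Delta x\|+\|\Delta y\|\le\rho\,x^Ts$. Since $\sum t_k(x^k)^Ts^k\le (x^0)^Ts^0$, Part 3 follows.

If $x_j^*>0$ or $s_j^*>0$, both ratios are bounded. When $\sum t_k<\infty$, both variables then have positive limits. ■

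## 3 Expansion of One Step

Let $L$ be a subspace of $\mathbb R^d$ and put $\mathcal L=L\times L^\perp$. For $u=(u_x,u_s)$ and $v=(v_x,v_s)$ define $Q(u,v)=(u_xv_s+u_sv_x)/2$. For $z=(x,s)>0$, the map $J_z=2Q(z,\cdot)$ restricts to a bijection from $\mathcal L$ to $\mathbb R^d$. We denote its inverse by $J_z^{-1}$. For $\mu>0$ put

$$\Gamma=J_z^{-1}Q,\qquad N=-\Gamma(z,z)/\mu,\qquad T=2\Gamma(N,\cdot),\qquad q=\Gamma(N,N).$$

The move from $(z,\mu)$ to $(z',\mu')=(z+hN,\mu-h)$ is an affine scaling step with $t=h/\mu$. Primes denote values after this move, and $\partial$ denotes the derivative along the vector field $(N,-1)$.

For a linear functional $\ell$, define the following smooth functions of $(z,\mu)$:

$$f_1=\ell(N),\quad f_2=\ell(q),\quad f_3=\ell(Tq),\quad W=\ell(T^2q),\quad V=W+\ell(\Gamma(q,q)),$$

$$E_1=\ell(T^3q),\quad E_2=\ell(T\Gamma(q,q)),\quad E_3=\ell(\Gamma(q,Tq)),\quad E=E_1+E_2+2E_3.$$

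**Lemma 2** *Put $g=2h+h^2/\mu'$ and $\gamma=\ell((I+hT)^{-1}q)$. For small $h$, uniformly on compact sets,*

$$f_1'=f_1-g\gamma,\tag{2}$$

$$\gamma=f_2-hf_3+h^2W-h^3E_1+O(h^4),\tag{3}$$

$$\gamma=f_2'+gf_3'+g^2V'+g^3E+O(h^4),\tag{4}$$

$$f_3'=f_3-4hV+h^2(E_1+8E)+O\big(h^2(|V|+|W|)+h^3\big).\tag{5}$$

*Also $\partial V=-5E$ and $\partial W=-5E_1-4E_2-4E_3$.*

**Proof:** On $\mathcal L$ we have $J_{z'}=J_z(I+hT)$, so $\Gamma'=(I+hT)^{-1}\Gamma$. Moreover,

$$J_{z'}N'=-xs/\mu-(h^2/\mu')Q(N,N),\qquad J_{z'}N=-xs/\mu+2hQ(N,N).$$

Hence $N'=N-gp$, where $p=\Gamma'(N,N)=(I+hT)^{-1}q$. This proves (2) and (3). Substituting $N=N'+gp$ gives $p=q'+gT'p+g^2\Gamma'(p,p)$. Iterating this identity gives (4).

For (5), first replace $g$ by $2h$ in $N'$. Then

$$q'=q-3hTq+h^2\big(5T^2q+4\Gamma(q,q)\big)+O(h^3),$$

and $T'q'=(I+hT)^{-1}(Tq'-4h\Gamma(p,q'))$ equals

$$Tq-4h\big(T^2q+\Gamma(q,q)\big)+h^2\big(9T^3q+8T\Gamma(q,q)+16\Gamma(q,Tq)\big)+O(h^3).$$

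Restoring $g$ adds $-(h^2/\mu)(T^2q+2\Gamma(q,q))+O(h^3)$, which proves (5).

Finally, $\partial N=-2q$ and $\partial\Gamma=-T\Gamma$. Thus $\partial T=-T^2-4\Gamma(q,\cdot)$, and

$$\partial q=-3Tq,\quad \partial(Tq)=-4T^2q-4\Gamma(q,q),\quad \partial(\Gamma(q,q))=-T\Gamma(q,q)-6\Gamma(q,Tq).\tag{6}$$

The last two assertions follow from the product rule. ■

## 4 The Sequences Near a Non-optimum Limit

Suppose that $\sum t_k<\infty$. Let $B$ be the common support of $x^*$ and $s^*$, and suppose that its complement $Z$ is nonempty. Put

$$z^k=(x_B^k,s_B^k),\quad P_k=(x_Z^k)^Ts_Z^k,\quad \mu_k=\frac{(x^k)^Ts^k}{(x^*)^Ts^*},\quad h_k=\mu_k-\mu_{k+1}=t_k\mu_k.$$

Then $z^k\to z^*>0$, $P_k\to0$, and $u^k=z^{k+1}-z^k=O(h_k)$. In this section and the next, $k$ is large and constants may depend on the run. We drop the subscript $B$ on the components of $z$.

By Farkas' lemma, the polyhedral cones

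$$C=\{\xi: A_B\xi+A_Z\xi_Z=0\text{ for some }\xi_Z\ge0\},\qquad C^\circ=\{A_B^Tv: A_Z^Tv\ge0\}$$

are polar to each other. Write $z^k-z^*=(\xi,\sigma)$. Lemma 1 and the orthogonality of primal and dual displacements give

$$(\xi,\sigma)\pm u^k/\alpha_k\in C\times C^\circ,\qquad \xi^T\sigma=-P_k,\qquad P_{k+1}=(1-t_k)P_k-(u_x^k)^Tu_s^k.\tag{7}$$

Choose a finite set $\Lambda$ of linear functionals such that $C\times C^\circ$ is defined by $\ell\ge0$, $\ell\in\Lambda$. Write $\ell[z]=\ell(z-z^*)$. By (7),

$$|\ell(u^k)|\le\alpha_k\,\ell[z^k].\tag{8}$$

For a face $F$ of $C$, let $F^*=C^\circ\cap F^\perp$ be the conjugate face. The span of $F\times F^*$ is $\mathcal L_F=\operatorname{span}F\times F^\perp$. It is the common kernel of the set $\Lambda_F$ of those $\ell\in\Lambda$ that vanish on $F\times F^*$. Therefore

$$d_F(z)=\max_{\ell\in\Lambda_F}|\ell[z]|$$

is comparable to the distance from $z$ to $z^*+\mathcal L_F$.

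Near $z^*$, the map $z\mapsto xs$ is a diffeomorphism on $z^*+\mathcal L_F$. Let $\pi_Fz$ be the nearby point of this affine space with the same products as $z$. Then $\|z-\pi_Fz\|\lesssim d_F(z)$.

We also use Hoffman's bound [4]. It says that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its constraints.

**Lemma 3**

1. *For every $k$, some face $F$ satisfies $d_F(z^k)\lesssim\sqrt{P_k}$.*
2. *If $R\ge0$ and $\ell[\pi_Fz^k]\ge-R$ for all $\ell\in\Lambda$, then $d_F(z^k)\lesssim R+\sqrt{P_k}$.*

**Proof:** If $(\hat\xi,\hat\sigma)\in C\times C^\circ$ and $\hat\xi^T\hat\sigma=0$, then

$$(\xi-\hat\xi)^T(\sigma-\hat\sigma)=-P_k-\hat\xi^T\sigma-\xi^T\hat\sigma\ge-P_k.\tag{9}$$

For Part 1, let $\hat\xi$ and $\hat\sigma$ be the projections of $\xi+\sigma$ onto $C$ and $C^\circ$. They are orthogonal and sum to $\xi+\sigma$. So (9) gives $\|\xi-\hat\xi\|^2=\|\sigma-\hat\sigma\|^2\le P_k$. Take for $F$ the smallest face containing $\hat\xi$.

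For Part 2, Hoffman's bound gives $\hat z\in z^*+F\times F^*$ within $O(R)$ of $\pi_Fz^k$. Then

$$\hat s(\xi-\hat\xi)+x^k(\sigma-\hat\sigma)=x^ks^k-\hat x\hat s=O(R).$$

Together with (9), this gives $\|z^k-\hat z\|^2\lesssim R^2+P_k$. ■

We next compare a step with the step of Section 3 for the space $\mathcal L_F$.

**Lemma 4** *Suppose that $d_F(z^k)\lesssim R$ and $R^2\ge P_k$. Put $\tilde z=\pi_Fz^k$ and $\tilde u=h_kN(\tilde z,\mu_k)$. Then*

$$u^k=\tilde u+O(\alpha_kR),\qquad \pi_Fz^{k+1}=\tilde z+\tilde u+O(h_kR),\tag{10}$$

$$P_k-P_{k+1}\lesssim R^2\Big(h_k+\alpha_k\max_{\ell\in\Lambda}\frac{|\ell(\tilde u)|}{|\ell[\tilde z]|+R}\Big).\tag{11}$$

**Proof:** Write $u=u^k$. Both $J_{z^k}u$ and $J_{\tilde z}\tilde u$ equal $-t_kx^ks^k$, so

$$J_{\tilde z}(u-\tilde u)=O(h_kR).\tag{12}$$

By (8), $u$ is within $O(\alpha_kR)$ of $\mathcal L_F$. Since $h_k\lesssim\alpha_k$, the first formula in (10) follows. The products at $z^{k+1}$ and at $\tilde z+\tilde u$ differ by $Q(u,u)-Q(\tilde u,\tilde u)=O(h_kR)$. This gives the second.

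Since $\tilde u_x^T\tilde u_s=0$,

$$u_x^Tu_s=(u_x-\tilde u_x)^T(u_s-\tilde u_s)+\tilde u_x^Tu_s+u_x^T\tilde u_s.$$

By (12) and the inequality $4ab\le(a+b)^2$, the first term is at most $O(h_k^2R^2)$.

Take a point of $z^*+F\times F^*$ within $O(R)$ of $z^k$, and add a suitable $O(R)$ multiple of a fixed relative interior point of $F\times F^*$. We obtain $\hat z=z^*+(\hat\xi,\hat\sigma)$ with $\|\hat z-z^k\|\lesssim R$ and $\ell[\hat z]\ge|\ell[\tilde z]|+R$ for all $\ell\notin\Lambda_F$.

If $\lambda$ exceeds the maximum in (11), then $(\hat\xi,\hat\sigma)\pm\tilde u/\lambda\in C\times C^\circ$. By (7),

$$(\hat\xi\pm\tilde u_x/\lambda)^T(\sigma\pm u_s/\alpha_k)\le0.$$

Adding the two inequalities with equal signs gives $\tilde u_x^Tu_s\le-\alpha_k\lambda\,\hat\xi^T\sigma$. Likewise $u_x^T\tilde u_s\le-\alpha_k\lambda\,\xi^T\hat\sigma$. By the identity in (9), the sum of these bounds is $O(\alpha_k\lambda R^2)$. Now use the last formula in (7). ■

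## 5 Convergence Below the Threshold

We keep the setting of Section 4. Assume also that $\alpha_k\le\kappa/\sqrt k$ for large $k$, where $\kappa^2<5$. Lemma 1 gives $P_k\gtrsim k^{-\kappa^2}$. It also gives $P_K\lesssim P_k\le P_K$ for $K\le k\le2K$.

Fix $0<\epsilon<\min\{1/4,(5-\kappa^2)/10\}$. For large $K$ put

$$r=\sqrt{P_K},\qquad \delta=K^{-1/2+\epsilon},\qquad S_K=\sum_{K\le k<2K}h_k.$$

Then $r\ge\delta^5$. This is the only use of the condition $\kappa^2<5$.

Call an interval of indices $I=[k_0,k_1]\subset[K,2K]$ *short* if $\mu_{k_0}-\mu_{k_1}\le\delta$. Define $\psi_R(v)=\operatorname{sgn}(v)\log(1+|v|/R)$. The next lemma shows that there is little oscillation on a short interval.

**Lemma 5** *Let $I$ be short, and let $d_F(z^k)\lesssim R$ on $I$. Suppose $r\le R'\le R\le K^\epsilon R'$. For $\ell\in\Lambda$ put $\ell_k=\ell[\pi_Fz^k]$ and $f(k)=\ell(N(\pi_Fz^k,\mu_k))$. Then*

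$$\sum_{k_0\le k<k_1}\frac{h_k|f(k)|}{|\ell_k|+R'}\lesssim\log K,$$

*and $\psi_{R'}(\ell_k)$ has total variation $O(\log K)$ on $I$.*

**Proof:** From (8) and (10),

$$\ell_{k+1}-\ell_k=h_kf(k)+O(h_kR),\qquad h_k|f(k)|\lesssim K^{-1/2}(|\ell_k|+R).\tag{13}$$

In particular, $|\ell_{k+1}-\ell_k|\lesssim\delta(|\ell_k|+R')$. So the increment of $\psi_{R'}(\ell_k)$ equals $(\ell_{k+1}-\ell_k)/a_k$, with $a_k\asymp|\ell_k|+R'$. Also

$$\sum h_k(\delta^4+R)/a_k\lesssim(\delta^5+\delta R)/R'\lesssim1.$$

We may therefore replace $f$ by any sequence $\hat f=f+O(\delta^4+R)$. Since $|\psi_{R'}(\ell_k)|\lesssim\log K$, the signed sum of $h_k\hat f(k)/a_k$ over any subinterval is $O(\log K)$. Both assertions will follow once the sum of the positive terms is shown to be $O(\log K)$.

These statements are unchanged when $\ell$ is replaced by $-\ell$. Let $V$ and $W$ denote their values at $(\pi_Fz^{k_0},\mu_{k_0})$, and choose the sign so that $W\ge0$. The corresponding functions vary by $O(\delta)$ on $I$. By (5) and (10), the value of $f_3$ at index $k$ is $U_k+O(\delta^2+R)$, where

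$$U_k=f_3(k_0)-4V(\mu_{k_0}-\mu_k).$$

Subtract (3) at index $k+1$ from (4) at index $k$. Since $g_k^2V=h_k(U_k-U_{k+1})+O(h_k^3)$, we obtain, for $k+1<k_1$,

$$\gamma_k-\gamma_{k+1}=h_kU_k+(g_k-h_k+h_{k+1})U_{k+1}-h_{k+1}^2W+O\big((h_k+h_{k+1})(\delta^2+R)\big).\tag{14}$$

By (2) and (10), we also have $f(k+1)=f(k)-g_k\gamma_k+O(h_kR)$.

The sequence $U_k$ is monotone. We may thus treat separately the interval where $U_k<\delta^2$ and the interval where $U_k\ge\delta^2$. On the first, replace $U_k$ by $\min\{U_k,0\}$, which preserves (14). On each interval, define $\hat\gamma$ and $\hat f$ by the two recurrences without their error terms, starting from the true values. Then $\hat f=f+O(\delta^4+R)$.

On the first interval $\hat\gamma$ is nondecreasing. So $\hat f$ first rises and then falls, and its positive terms form at most one run. That run contributes $O(\log K)$.

On the second interval, the runs of positive terms that touch an endpoint contribute $O(\log K)$. Consider any other maximal run, and let $k$ be the first index at which $\hat f$ is largest on it. Then $\hat\gamma_{k-1}<0\le\hat\gamma_k$, so

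$$0>\hat\gamma_{k-1}-\hat\gamma_k\ge h_k\delta^2-h_k^2W.$$

Hence $h_k\gtrsim\delta^2$. By (13), every index $l$ of the run satisfies

$$0<\hat f(l)\le\hat f(k)\lesssim\frac{K^{-1/2}(|\ell_k|+R)}{\delta^2}+\delta^4+R\lesssim\frac{K^{-\epsilon}|\ell_k|+R'}{\delta}.$$

Summing the first formula in (13) gives $|\ell_l-\ell_k|\lesssim K^{-\epsilon}|\ell_k|+R'$. For large $K$ this implies $|\ell_k|\lesssim a_l$, and so $\hat f(l)/a_l\lesssim1/\delta$. All these runs together contribute $O(\sum h_l/\delta)=O(1)$. ■

Applying this lemma on successively finer scales limits how often the face must change.

**Lemma 6** *There is a constant $D$ such that $[K,2K]$ can be partitioned into $O((\log K)^D(1+S_K/\delta))$ short intervals, on each of which $d_F(z^k)\lesssim r$ for a single face $F$.*

**Proof:** Put $R_i=K^{i\epsilon}r$ and $i_0=\lceil3/\epsilon\rceil$, so that $R_{i_0}\ge1$. Start with $O(1+S_K/\delta)$ short intervals. On each, any face satisfies $d_F\lesssim R_{i_0}$. It suffices to split an interval on which $d_F\lesssim R=R_i$ into $O(\log^2K)$ intervals, on each of which some face $F'$ satisfies $d_{F'}\lesssim R'=R_{i-1}$.

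Apply Lemma 5 with both scales equal to $R$. It gives $O(\log K)$ subintervals on which every $\psi_R(\ell[\pi_Fz^k])$ varies by at most one. On such a subinterval, every $\ell[z^k]+R$ stays within a constant factor of its first value. Hence any face $F'$ that Lemma 3(1) supplies at some index of the subinterval satisfies $d_{F'}\lesssim R$ throughout it.

Apply Lemma 5 to all these faces with the scales $R$ and $R'$. Split again into $O(\log K)$ pieces on which every $\psi_{R'}(\ell[\pi_{F'}z^k])$ varies by at most one. On each piece, take the face $F'$ supplied at its first index. There $\ell[\pi_{F'}z^k]\ge-O(r)$ for all $\ell\in\Lambda$. So $\ell[\pi_{F'}z^k]\ge-O(R')$ throughout the piece, and Lemma 3(2) gives $d_{F'}\lesssim R'$.

The refinement is made $i_0$ times, so all constants are independent of $K$. ■

We can now prove the first main theorem.

**Theorem 7** *Let Assumptions 1 and 2 hold. If $\sum\alpha_k=\infty$ and $\limsup\sqrt k\,\alpha_k<\sqrt5$, then from every interior starting point the iterates converge to optimum solutions of the primal and the dual.*

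**Proof:** Otherwise $\sum t_k<\infty$, by Lemma 1. If $Z$ were empty, $\phi_k$ would be bounded and $\sum\alpha_k$ would be finite. So the preceding lemmas apply.

Within each interval of Lemma 6, sum (11) with $R=r$, and apply Lemma 5 with $R=R'=r$. By Lemma 1, a step joining two intervals reduces $P_k$ by $O((h_k+1/K)r^2)$. Therefore

$$\frac{P_K-P_{2K}}{P_K}\lesssim S_K+K^{-1/2}(\log K)^{D+1}(1+S_K/\delta)\lesssim S_K+K^{-1/4}.$$

The right side is summable as $K$ runs through the powers of two. So $P_k$ has a positive limit, which contradicts $P_k\to0$. ■

## 6 Failure Above the Threshold

We construct a program in which one pair of variables blocks every step. Its two members take turns decreasing, and both tend to zero. The data are supplied by the next lemma, which is proved in the appendix.

**Lemma 8** *For every integer $\beta\ge2$ there are a rational subspace $L$ of codimension at most $2\beta+6$, a rational point $z^*=(x^*,s^*)>0$, and a rational functional $\ell(u)=a^Tu_s$ such that, at $(z^*,1)$,*

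$$f_1=f_2=f_3=0,\qquad (E_1,E_2,E_3)=(4,-6,1),\qquad \partial^iV=\partial^iW=0\quad(0\le i<\beta),$$

$$(\partial^\beta V,\partial^\beta W)=(-1)^\beta\beta!\,\big(\tfrac53,\tfrac{13}{12}\big).$$

The longer steps of the example will be governed by a system in a sequence $Y_i=(\theta_i,G_i,U_i)$, $i\ge0$. Its entries are rescaled values of $h$, $f_2$ and $f_3$. Define

$$\mathcal F(Y)_i=\begin{pmatrix}G_i-\theta_iU_i+\frac{13}{12}\theta_i^2-4\theta_i^3\\[2pt] G_{i+1}-G_i+3\theta_iU_i-\frac{31}4\theta_i^2+12\theta_i^3\\[2pt] U_{i+1}-U_i+\frac{20}3\theta_i-4\theta_i^2\end{pmatrix}.$$

**Lemma 9** *Let $\bar Y_i=(2,\frac{21}2,-\frac{103}{12})$ for even $i$, and $\bar Y_i=(1,-3,-\frac{71}{12})$ for odd $i$. Then $\mathcal F(\bar Y)=0$. On bounded sequences, $\mathcal F'(\bar Y)$ has a bounded linear right inverse $\mathcal G$, which is continuous on bounded sets for coordinatewise convergence.*

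**Proof:** The first assertion follows by substitution. In the linearized system, the first equation eliminates the variation of $G_i$. What remains is an inhomogeneous recurrence for the variations of $(U_i,\theta_i)$. Its matrices, for even and odd $i$, are

$$\begin{pmatrix}1&28/3\\-60/47&-738/47\end{pmatrix},\qquad\begin{pmatrix}1&4/3\\-48/421&-18/421\end{pmatrix}.$$

The eigenvalues of their product solve $19787\lambda^2+21665\lambda-8188=0$. One lies in $(0,1)$, and the other is less than $-1$. Sum the contracting component forward from $i=0$, and the expanding component backward from infinity. This gives a right inverse with an exponentially decaying kernel, which has both stated properties. ■

Note that $\bar G_i$ has the sign $(-1)^i$. This alternation allows the blocking pair to make many very short steps in either direction.

**Theorem 10** *For every $\kappa>\sqrt5$ there is a linear program with rational data, satisfying Assumptions 1 and 2, with the following property. Let $\alpha_k\in(0,1)$ be any sequence fixed in advance, with $\alpha_k\ge\kappa/\sqrt k$ for large $k$. Then from some interior starting point the iterates converge to a pair with positive duality gap. For $\kappa\ge\sqrt{10}$ one can take $m\le10$.*

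**Proof:** Choose $\beta\ge2$ with $5\beta/(\beta-1)\le\kappa^2$, taking $\beta=2$ if $\kappa^2\ge10$. Use the data of Lemma 8.

*The program.* Let $\hat A$ be a rational matrix of full row rank with kernel $L$. Put

$$A=[\hat A,\ \hat Aa],\qquad b=\hat Ax^*,\qquad c=(s^*,0).$$

Write $z=(x,s)$ for the first $n-1$ pairs of variables. With $y$ eliminated, the equality constraints are

$$x+x_na\in x^*+L,\qquad s\in s^*+L^\perp,\qquad s_n=\ell(z-z^*).\tag{15}$$

Define $w(z)$ by $w+(a,0)\in\mathcal L$ and $J_zw=0$. Since $E_1\ne0$, we have $a\notin L$ and hence $w_x\ne0$. Therefore

$$M(z):=\ell(w)=-w_x^Tw_s=\sum_j(s_j/x_j)(w_x)_j^2>0.$$

*The blocks.* We divide the iterations into consecutive blocks $i=0,1,\dots$, using two auxiliary numbers that start at $\bar x^0=\bar s^0=1$. In an even block, step $k$ multiplies $\bar x$ by $\max\{1-\alpha_k,1/10\}$ and $\bar s$ by $1+\alpha_k$. The block ends with the first step after which $\bar s\ge4\bar x$. In an odd block the roles are exchanged. Let $k_i$ be the last step of block $i$, and call its other steps *minor*.

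Each step moves $\log(\bar s/\bar x)$ by an amount between $\alpha_k$ and $4\alpha_k$. So this logarithm is bounded, and $i+1\asymp1+\sum_{l<k}\alpha_l$ for $k$ in block $i$. Also $\bar x^k\bar s^k\le\exp(-\sum_{l<k}\alpha_l^2)$.

Suppose the hypothesis holds from index $l_0\ge1$ on, and put $\chi=k^{-1/2}\sum_{l_0\le l<k}(\alpha_l-\kappa/\sqrt l)\ge0$. Then $\sum_{l<k}\alpha_l\lesssim(1+\chi)\sqrt k$, and so

$$\sum_{l<k}\alpha_l^2\ge\kappa^2\log k+2\kappa\chi-O(1)\ge2\kappa^2\log(i+1)-O(1).$$

Since also $i+1\gtrsim\sqrt{k+1}$, every $k$ in block $i$ satisfies

$$\bar x^k,\ \bar s^k\lesssim(i+1)^{-5\beta/(\beta-1)},\qquad \alpha_k\gtrsim(i+1)^{-1}.\tag{16}$$

The constants in (16) depend on the sequence. They affect only the choice of $\tau_0$ and $x_n^0$ below. All other constants depend only on the program.

*Trial sequences.* Fix a small $\eta>0$, and then a small $\tau_0\in(0,\eta^2]$. The unknowns are:

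- a triple $Y_i$ for each block, with $\|Y_i-\bar Y_i\|_\infty\le\eta$;
- a number $\vartheta_k\ge0$ for each minor step, with sum at most $\eta^2$ over each block;
- a number $\omega_k\in[-1,1]$ for each step.

They range over a convex set $\Omega$ that is compact in the product topology. Given a point of $\Omega$, define successively

$$H_i=\tau_i^\beta,\qquad h_{k_i}=\theta_iH_i,\qquad h_k=\vartheta_kH_i\ \ (k\text{ minor}),\qquad \tau_{i+1}=\tau_i-\sum_{k\in\text{block }i}h_k.$$

Each block increases $\tau^{1-\beta}$ by an amount between two positive constants. Hence $H_i\asymp(i+\tau_0^{1-\beta})^{-\beta/(\beta-1)}$ and $\sum h_k=\tau_0$. Put $\mu_k=1+\sum_{l\ge k}h_l$ and $t_k=h_k/\mu_k$. By (16), a small $\tau_0$ makes $h_k/\alpha_k$ uniformly as small as we wish.

Define $z^k$ by

$$z^{k+1}=z^k+h_k\big(N(z^k,\mu_k)+H_i^4\omega_kw(z^k)\big),\qquad z^k\to z^*.\tag{17}$$

Summed from $k$ to infinity, this is a contraction equation in a small supremum-norm ball about $z^*$, because $\sum h_k$ is small. It has a unique solution there, and $\|z^k-z^*\|\lesssim\tau_i$. Uniqueness and this uniform decay show that each $z^k$ is continuous on $\Omega$.

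Start the last pair at $x_n^0=s_n^0>0$. In an even block, step $k$ multiplies $x_n$ by $1-\alpha_k$ and $s_n$ by $1+\alpha_k-t_k$. In an odd block the roles are exchanged. By (16), a small initial value makes both numbers at most $\eta^6H_i^5$ in block $i$, uniformly on $\Omega$. Put

$$d_k=(s_n^{k+1}-s_n^k)-M(z^k)(x_n^{k+1}-x_n^k).$$

Within a block the two variables are monotone, in opposite directions. Thus

$$(-1)^id_k>0,\qquad |x_n^{k+1}-x_n^k|\lesssim|d_k|,\qquad\sum_{k\in\text{block }i}|d_k|\lesssim\eta^6H_i^5.\tag{18}$$

Write $f_j(k)=f_j(z^k,\mu_k)$. We shall find a point of $\Omega$ at which, for all $k$,

$$h_k>0,\qquad h_kH_i^4\omega_k=x_n^{k+1}-x_n^k,\qquad h_kf_1(k)=d_k.\tag{19}$$

*Recurrences along a trial sequence.* Equation (17) is a perturbed Euler scheme for the integral curve of $(N,-1)$ through $(z^*,1)$. The local errors from step $k$ on sum to $O(\tau_iH_i)$. So $z^k$ lies within $O(\tau_iH_i)$ of the point of that curve with $\mu=\mu_k$. By Lemma 8, in block $i$,

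$$V=H_i\big(\tfrac53+O(\tau_0)\big),\quad W=H_i\big(\tfrac{13}{12}+O(\tau_0)\big),\quad E_1=4+O(\tau_0),\quad E=O(\tau_0).$$

The same estimate holds for $V'$ in (4). Lemma 2 now gives

$$\begin{aligned}f_1(k+1)&=f_1(k)-g_k\big(f_2(k)-h_kf_3(k)+\rho_1^k\big),\\ f_2(k+1)&=f_2(k)-(g_k+h_k)f_3(k)+h_k\rho_2^k,\\ f_3(k+1)&=f_3(k)+h_k\rho_3^k,\end{aligned}\tag{20}$$

where, with $\theta=h_k/H_i$,

$$\begin{aligned}\rho_1^k&=H_i^3\big(\tfrac{13}{12}\theta^2-4\theta^3+O(\tau_0)\big),\\ \rho_2^k&=H_i^2\big(\tfrac{31}4\theta-12\theta^2+O(\tau_0)\big),\\ \rho_3^k&=H_i\big(4\theta-\tfrac{20}3+O(\tau_0)\big).\end{aligned}\tag{21}$$

The $\rho_j^k$ defined by (20) are smooth functions of $(z^k,\mu_k,h_k,H_i^4\omega_k)$, also at $h_k=0$. They are therefore continuous on $\Omega$.

*A map of $\Omega$ into itself.* In block $i$ set $\hat f_2(k_i)=G_iH_i^3$ and $\hat f_3(k_i)=U_iH_i^2$. Extend these backward through the block by the last two recurrences in (20), with the same $\rho_j^k$. Put

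$$\hat\gamma_k=\hat f_2(k)-h_k\hat f_3(k)+\rho_1^k.$$

At a minor step, $\hat\gamma_k=H_i^3(\bar G_i+O(\eta))$, which has the sign $(-1)^i$.

Set $h_{k_i}^+=h_{k_i}$ and $\hat f_1(k_i)=d_{k_i}/h_{k_i}$. Going backward through the minor steps, define $h_k^+>0$ and $\hat f_1(k)$ by

$$\hat f_1(k)=\frac{d_k}{h_k^+}=\hat f_1(k+1)+\Big(2+\frac{h_k}{\mu_{k+1}}\Big)\hat\gamma_kh_k^+.\tag{22}$$

The numbers $d_k$, $\hat\gamma_k$ and $\hat f_1(k+1)$ have the same sign. So there is a unique positive root, and it depends continuously on the data.

Multiplying (22) by $\hat f_1(k)$ gives $\hat f_1(k)^2\le\hat f_1(k+1)^2+6|\hat\gamma_kd_k|$. By (18), $|\hat f_1(k)|\lesssim\eta^3H_i^4$ throughout the block. Summing (22) then shows that the minor $h_k^+$ total $O(\eta^3H_i)$. Hence, for small $\eta$, the numbers

$$\vartheta_k^+=h_k^+/H_i,\qquad\omega_k^+=(x_n^{k+1}-x_n^k)/(h_k^+H_i^4)=O(\eta^3)$$

satisfy the constraints of $\Omega$.

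It remains to join the blocks. We want the hatted sequences to satisfy (20) at $k=k_i$ as well. Write the first of these three conditions as

$$\hat\gamma_{k_i}=\big(\hat f_1(k_i)-\hat f_1(k_i+1)\big)/g_{k_i},$$

whose right side is $O(\eta^3H_i^3)$. Divide the three conditions by $H_i^3$, $H_i^3$ and $H_i^2$. The minor steps of block $i+1$ change $\hat f_2$ by $O(\eta^2H_i^3)$ and $\hat f_3$ by $O(\eta^2H_i^2)$. Also $H_{i+1}/H_i=1+O(\tau_0)$. By (21), the conditions take the form

$$\mathcal F(Y)=e,$$

where each $e_i$ is continuous on $\Omega$ and $\|e\|_\infty\lesssim\eta^2$. Define

$$Y^+=\bar Y+\mathcal G\big(e-\mathcal F(Y)+\mathcal F'(\bar Y)(Y-\bar Y)\big).$$

By Lemma 9, $\|Y^+-\bar Y\|_\infty\lesssim\eta^2$. For small $\eta$, the map $(Y,\vartheta,\omega)\mapsto(Y^+,\vartheta^+,\omega^+)$ thus sends $\Omega$ continuously into itself. A continuous self-map of a nonempty compact convex set in a locally convex space has a fixed point [14].

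*The fixed point is a run of the method.* At a fixed point, $h_k^+=h_k$ and $\mathcal F(Y)=e$. So $(\hat f_1,\hat f_2,\hat f_3)$ satisfies (20) for every $k$. It tends to zero, and by Lemma 8 so does $(f_1,f_2,f_3)$. The difference $\hat f_3-f_3$ is constant, hence zero. The same reasoning then applies to $\hat f_2-f_2$, and then to $\hat f_1-f_1$. This proves (19).

By (17) and (19), the increments satisfy the homogeneous form of (15). The limit $z=z^*$, $x_n=s_n=0$ satisfies (15). Hence every iterate is feasible, and it is interior by construction.

For every coordinate $j$, including $j=n$, the relative changes of $x_j$ and $s_j$ sum to $-t_k$. The increment is therefore $t_k$ times the direction of Step 1. One of $x_n,s_n$ decreases by exactly the fraction $\alpha_k$, and the other increases. All remaining relative changes are $O(h_k)$, which is less than $\alpha_k$. Thus $t_k\phi_k=\alpha_k$, as Step 2 requires. The limiting gap is $(x^*)^Ts^*>0$. ■

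The fractions can also be included among the unknowns. A *continuous rule* sets $\alpha_k=\mathcal R_k(x^0,s^0,\dots,x^k,s^k)$, where each $\mathcal R_k$ is continuous on tuples of interior feasible points. Such a rule may use the data, the directions and the whole history.

**Theorem 11** *On any program constructed in Theorem 10, every continuous rule with values in $[\underline\alpha,1)$, where $\underline\alpha>1/2$, leads from some interior starting point to a positive limiting gap.*

**Proof:** Let every block consist of one step. Any two consecutive steps then multiply each of $x_n,s_n$ by at most $2(1-\underline\alpha)<1$. So the bounds (16) hold for $x_n^k/x_n^0$ and $s_n^k/s_n^0$, uniformly over all sequences in $[\underline\alpha,1)$.

The interior feasible set is closed in the positive orthant. By Tietze's theorem, each $\mathcal R_k$ extends continuously to all tuples of positive points, with values in $[\underline\alpha,1)$.

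Add the unknowns $\alpha_k\in[\underline\alpha,\bar\alpha_k]$ to $\Omega$. Here $\bar\alpha_k$ is defined inductively as the maximum of $\mathcal R_k$ over all trial sequences. Their first $k+1$ points depend only on the original unknowns and on $\alpha_0,\dots,\alpha_{k-1}$. They thus form a compact set of positive points, and $\bar\alpha_k<1$.

Extend the map by letting $\alpha_k^+$ be the value of $\mathcal R_k$ on the trial sequence. The extended map is a continuous self-map of a compact convex set. Its fixed point is a run of the method under the given rule. ■

## 7 Concluding Remarks

The condition $\sum\alpha_k=\infty$ in Theorem 7 is necessary, because $t_k\le\alpha_k$. Theorem 10 shows that the constant $\sqrt5$ cannot be increased. In particular, fractions that tend to zero and have infinite sum do not by themselves remove the need for centering.

In the runs of Section 6 the directions converge, by (17). So convergence of $\Delta y^k$ does not imply optimality, contrary to a remark in [10, Section 7].

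We have not decided the borderline case $\alpha_k=\sqrt{5/k}$. Our bad starting points depend on the sequence or rule, and we make no claim about their measure. Our results also leave open the behavior of long random fractions drawn after the starting point has been chosen.

## 8 Appendix: The Data of the Example

**Proof of Lemma 8:** By Lemma 2, the prescribed values of $E_1,E_2,E_3$ imply $\partial V=\partial W=0$. It suffices to show that the $2\beta+6$ quantities

$$f_1,\ f_2,\ f_3,\ V,\ W,\ E_1,\ E_2,\ E_3,\qquad \partial^iV,\ \partial^iW\quad(2\le i\le\beta),$$

evaluated at $\mu=1$, can take any rational values. They are linear in $a$, and they add under direct sums of triples $(L,z^*,a)$. We show that no nontrivial linear relation among them holds for all rational triples with $L$ of codimension one. Some $2\beta+6$ such triples then give a basis, and a direct sum with rescaled vectors $a$ proves the lemma.

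*One variable.* For $L=\{0\}$, the form $Q$ vanishes on $\mathcal L$, so $q=0$. With $a\ne0$, only $f_1$ is nonzero. Hence $f_1$ does not occur in a relation.

*Two variables.* Let $L$ be spanned by $(1,1)$. Write the elements of $\mathcal L$ as $(\xi,\xi;\zeta,-\zeta)$, and let $\ell=\zeta$. In the coordinates $(\xi,\zeta)$,

$$\Gamma(u,u')=\tfrac12(\xi\zeta'+\xi'\zeta)\,v,\qquad v=J_z^{-1}(1,-1).$$

Thus $Tq=\nu q$ and $\Gamma(q,q)=\varrho q$ for scalar functions $\nu$ and $\varrho$. At $x=(1,X)$, $s=(1,S)$, $\mu=1$,

$$v=\frac{(X-1,\ 1+S)}{X+S},\qquad N=\frac{(-X(1+S),\ S(X-1))}{X+S}.$$

So $\ell(q)\ne0$ for $X\ne1$. Also $\nu=\nu_1+\nu_2$ and $\varrho=\nu_1\nu_2$, where

$$\nu_1=-\frac{X(1+S)^2}{(X+S)^2},\qquad\nu_2=\frac{S(X-1)^2}{(X+S)^2}.$$

The Jacobian determinant of $(\nu_1,\nu_2)$ equals $(X-1)^2/X^4$ at $S=0$, so it is not identically zero. Hence $\nu$ and $\varrho$ are algebraically independent.

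By (6), $\partial q=-3\nu q$, $\partial\nu=-\nu^2-4\varrho$ and $\partial\varrho=-4\nu\varrho$. Each listed quantity other than $f_1$ is therefore $\ell(q)$ times a polynomial in $\nu,\varrho$. For $f_2,f_3,V,W,E_1,E_2,E_3$, the polynomials are

$$1,\quad\nu,\quad\nu^2+\varrho,\quad\nu^2,\quad\nu^3,\quad\nu\varrho,\quad\nu\varrho.$$

Give $\nu$ weight one and $\varrho$ weight two. The polynomials for $\partial^iW$ and $\partial^i(V-W)$ are homogeneous of weight $i+2$. The first contains $\nu^{i+2}$, while the second is nonzero and divisible by $\varrho$. So the only possible relation, up to a multiple, is $E_2=E_3$.

*Three variables.* Let $L^\perp$ be spanned by $(1,1,1)$, let $x=s=(1,\frac12,\frac13)$, and let $\ell$ be the first dual coordinate. Put $v_0=N$, $v_{i+1}=J_z^{-1}(v_i)_x$ and $\zeta_i=\ell(v_i)$. Then $\Gamma(v_i,v_j)=(\zeta_iv_{j+1}+\zeta_jv_{i+1})/2$, which gives

$$E_2-E_3=\tfrac12\zeta_0^3(\zeta_1\zeta_3-\zeta_2^2).$$

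Direct computation gives $18(\zeta_0,\zeta_1,\zeta_2,\zeta_3)=(-11,\,4,\,\frac{22}3,\,\frac{44}3)$. Hence $E_2\ne E_3$, and no relation remains. ■
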